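\documentclass[a4paper]{article}
\usepackage[a4paper,left=3cm,right=3cm,top=2.5cm,bottom=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Hel}{\mathsf{H}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Minimax estimation of the invariant density of a diffusion when each component chooses its own sampling times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $d\ge2$ components of a stationary diffusion are recorded by $d$ separate sensors. Each sensor may take $n$ readings on $[0,T]$ and chooses the time of the next one from the values it has seen itself. The sensors do not communicate, so the data are asynchronous. We determine, up to constants, the minimax rate for the pointwise estimation of the invariant density over anisotropic H\"older classes, with the infimum taken over all estimators and all such sampling rules. It is the sum of the rate for a continuous record and of a new term. The new term is the rate for $n$ iid observations in dimension $d-1$, the least regular direction being removed, with $n$ replaced by $n/\log^2 n$ when this direction is unique. By contrast, no schedule drawn in advance, synchronous or not, improves on the iid exponent in dimension $d$. When the sensors have different budgets, we find up to logarithms how many readings each of them needs. Our estimator has no bias due to the asynchronicity, although the coefficients are unknown and only their first derivatives are bounded.

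\medskip
\noindent Non-parametric estimation, stationary measure, asynchronous observations, sequential design, minimax rate, anisotropic density estimation, ergodic diffusion.
\end{abstract}

\section{Introduction}

This paper studies how the components of the stationary $d$-dimensional diffusion
\begin{equation}\label{eq:model}
X_t=X_0+\int_0^t b(X_s)\,ds+\int_0^t a(X_s)\,dW_s,\qquad d\ge2,
\end{equation}
should be sampled in order to estimate its invariant density $\pi$ at a point $x$. The component $X^l$ is recorded by its own sensor, which can afford $n_l$ readings on $[0,T]$. A sensor may use its past readings to decide when to read again, but it learns nothing about the other components. The records are pooled at the end. This describes, for instance, prices collected on separate markets, or instruments that store a limited number of measurements and are not connected to each other.

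The estimation of $\pi$ from a continuous record is well understood. In dimension one the parametric rate is attainable \cite{CL}. For reversible multivariate diffusions, Dalalyan and Rei\ss{} \cite{DR} and Strauch \cite{Str} obtained rates in which $d$ is replaced by $d-2$. For general coefficients and H\"older regularities $\beta_1\le\dots\le\beta_d$, Amorino and Gloter \cite{AGcont} found the minimax rate $\psi_T$, whose exponent does not involve $\beta_1$ and $\beta_2$. We recall it in Section \ref{s:known}.

Our starting point is their study \cite{AG} of discrete observations. On a fine synchronous grid the kernel estimator keeps the rate $\psi_T$. On a coarser one it has the rate $n^{-2\bar\beta/(2\bar\beta+d)}$ of $n$ iid observations, where $\bar\beta$ is the harmonic mean of the $\beta_l$. For asynchronous data their bound on the bias contains the extra term $\sqrt{\Delta_n'}$, where $\Delta_n'$ is the largest offset between the latest readings of two components. They recover these rates when $\Delta_n'$ is at most the mean squared error aimed at, that is, when the data are very nearly synchronous. The iid rate was proved to be optimal on coarse regular grids for $d=1$ in \cite{AGmall}.

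Among related works, \cite{BP} concerns the choice of a deterministic sampling step for density estimation, \cite{CT} random sampling times independent of the process, and \cite{MS} noisy observations. Asynchronous data have mostly been studied for covariation and parametric problems \cite{HY,BHMR,Ogi}. Observation times chosen adaptively in increasing order appear in the strong approximation of SDEs, see \cite{CIR} and its references. Isolated workers who share only a random seed are considered in \cite{Local}, for the estimation of a mean. We know of no earlier minimax result for the experiment described above.

These works leave open what can be achieved at best with $n$ readings per component, and whether the components have to be synchronised to achieve it. We answer both questions. Suppose that $\beta_1\ge2$ and $n_1=\dots=n_d=n$. Over the class of coefficients used in \cite{AG}, the minimax mean squared error, optimised over the sampling rules, is of the exact order
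\begin{equation}\label{eq:intro}
\psi_T+\chi_n,\qquad
\chi_n:=\begin{cases}
\big(\frac{\log^2 n}{n}\big)^{\frac{2\bar\beta_2}{2\bar\beta_2+d-1}}&\text{if }\beta_1<\beta_2,\\[2mm]
\big(\frac1n\big)^{\frac{2\bar\beta_2}{2\bar\beta_2+d-1}}&\text{if }\beta_1=\beta_2,
\end{cases}
\qquad \frac1{\bar\beta_2}:=\frac1{d-1}\sum_{l\ge2}\frac1{\beta_l}.
\end{equation}
Sensors acting on their own therefore remove exactly one dimension from the problem, the least regular one. Schedules drawn in advance remove none.

We also treat unequal budgets. Let $\eps$ be the accuracy permitted by a continuous record and $h_l\asymp\eps^{1/\beta_l}$ the corresponding bandwidths. Up to logarithmic factors, this accuracy is attainable if and only if the mean sampling steps satisfy
$$
T/n_l\lesssim h_l\vee h_2\qquad\text{for every } l.
$$
(For $l\ge3$ the necessity is proved under a condition that holds whenever $\beta_2\ge3$.) This should be compared with the requirements $\Delta_n\lesssim h_1h_2$ and $\Delta_n'\lesssim\eps^2$ of \cite{AG}, where $\Delta_n$ is the largest step.

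For the upper bound, each sensor waits longer when its component is far from $x_l$, in the spirit of the walk on spheres \cite{Mul}. Near $x_l$ it can afford a step of about $h_l^2$. The sensors then work on very different time scales, and using the latest reading of each would create the bias found in \cite{AG}. To cancel it, every sensor takes rare random bursts of closer readings and weights them by their inverse probabilities. Given the path, each sensor thus produces an unbiased version of its own factor of the kernel. The random choices of different sensors are independent, so the product is unbiased too. The weights are those of Horvitz and Thompson \cite{HT}, and the telescoping sums come from multilevel Monte Carlo \cite{Gil} and its randomised form \cite{RG}. The main work is to show that this randomisation preserves the cancellations on which the sharp variance bound depends.

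For the lower bound, we move $\pi(x)$ by changing the drift of a single component. The other components keep their law and may be revealed entirely. The remaining sensor cannot know when they are close to $x$, and we bound the information in one of its readings uniformly over the previous value and the waiting time.

Section \ref{s:model} contains the assumptions and Section \ref{s:known} recalls the known rates. In Section \ref{s:main} we construct the estimator and state the results. The upper bounds are proved in Section \ref{s:upper} and the lower bounds in Section \ref{s:lower}. Two lemmas on the transition semigroup are proved in the appendix.

\section{Model assumptions}\label{s:model}

In \eqref{eq:model}, $W$ is a $d$-dimensional Brownian motion independent of $X_0$. We write $\tilde a=aa^T$ and use the assumptions of \cite{AG}.

\medskip\noindent
\textbf{A1}: \textit{The functions $a$ and $b$ are $\mathcal C^1$, with $|a|\le a_0$, $|b|\le b_0$, $|\partial_ia|\le a_1$ and $|\partial_ib|\le b_1$ for all $i$. Moreover $\tilde a\ge a_{\min}^2\mathbb I$, where $0<a_{\min}\le a_0$.}

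\medskip\noindent
\textbf{A2}: \textit{We have $\langle y,b(y)\rangle\le-\tilde C|y|$ whenever $|y|\ge\tilde\rho$.}

\medskip\noindent
All these constants are positive. Under A1--A2 there is a unique invariant density $\pi$, and $X$ is always taken to be stationary.

\begin{definition}
Let $m_l$ be the largest integer strictly smaller than $\beta_l$. A function $f$ belongs to $\mathcal H_d(\beta,\mathcal L)$ if, for each $l$, the derivatives $\partial_l^kf$, $0\le k\le m_l$, are bounded by $\mathcal L_l$, and $\partial_l^{m_l}f$ is H\"older in the $l$-th variable with exponent $\beta_l-m_l$ and constant $\mathcal L_l$.
\end{definition}

\begin{definition}
$\Sigma$ is the set of pairs $(a,b)$ that satisfy A1--A2 with given constants and whose invariant density belongs to $\mathcal H_d(\beta,\mathcal L)$.
\end{definition}

Throughout the paper $2\le\beta_1\le\dots\le\beta_d$. Since $\Sigma$ is empty for some values of the constants, the lower bounds need one more condition.

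\medskip\noindent
\textbf{A3}: \textit{We have $b_0>\sqrt d\,\tilde C$ and $\tilde\rho\ge\tilde\rho_0$. The number $\tilde\rho_0$, fixed in Section \ref{s:ref}, depends on $x$ and on the other constants.}

\medskip
The letter $c$ denotes a positive constant that may change from line to line. It depends only on $d$, $x$, the constants defining $\Sigma$ and the fixed auxiliary functions. From now on we move the origin to $x$, so the target is $\pi(0)$.

Let $\mathcal A=\frac12\sum_{i,j}\tilde a_{ij}\partial_{ij}+b\cdot\nabla$ be the generator, $P_t$ the semigroup and $p_t$ the transition density. We write $\pi(f)=\int f\pi$. We denote by $\mathfrak n_\Gamma$ the centred Gaussian density with covariance $\Gamma$, and set $\gamma_t=\mathfrak n_{c_*t\mathbb I}$ for a large enough constant $c_*$. The following facts are classical, and references are given in the appendix.

\begin{lemma}\label{l:standard}
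Uniformly over $\Sigma$, for $0<t\le2$,
\begin{gather}
p_t(y,z)+\sqrt t\,|\nabla_yp_t(y,z)|+t\,|\partial_tp_t(y,z)|\le c\,\gamma_t(z-y),\label{eq:gauss}\\
|p_t(y,z)-\mathfrak n_{t\tilde a(y)}(z-y)|\le c\sqrt t\,\gamma_t(z-y).\label{eq:param}
\end{gather}
There is a function $V$ with $1\le V(y)\le ce^{|y|}$ and $\pi(V)\le c$ such that, for all $t\ge0$,
\begin{equation}\label{eq:erg}
|P_tf(y)-\pi(f)|\le c\,V(y)\,e^{-t/c}\,\|f\|_\infty .
\end{equation}
\end{lemma}

In particular the $\beta$-mixing coefficients of $X$ are at most $ce^{-t/c}$. Since $\pi=\pi P_1$, the one-dimensional marginal densities of $\pi$ are bounded by $c$.

\section{Continuous observations and deterministic grids}\label{s:known}

For $d\ge3$ let $\frac1{\bar\beta_3}=\frac1{d-2}\sum_{l\ge3}\frac1{\beta_l}$. The minimax mean squared error found in \cite{AGcont} for a continuous record on $[0,T]$ is
$$
\psi_T:=\begin{cases}
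\frac{\log T}{T}&\text{if }d=2,\\[1mm]
\big(\frac{\log T}T\big)^{\frac{2\bar\beta_3}{2\bar\beta_3+d-2}}&\text{if }d\ge3\text{ and }\beta_2<\beta_3,\\[1mm]
\big(\frac1T\big)^{\frac{2\bar\beta_3}{2\bar\beta_3+d-2}}&\text{if }d\ge3\text{ and }\beta_2=\beta_3.
\end{cases}
$$
We set $\psi_\infty=0$.

It is convenient to fix an accuracy $\eps\in(0,\frac12]$ and to ask which resources it requires. Let $h_l$ be the largest integer power of $2$ not exceeding $\eps^{1/\beta_l}$, and put
\begin{equation}\label{eq:notation}
H:=\prod_{l\ge3}h_l,\qquad N:=\frac1{\eps^2H},\qquad \lambda_l:=1+\Big|\log_2\frac{h_l}{h_2}\Big|,\qquad L:=\log\frac1\eps .
\end{equation}
For $d=2$ we use the convention $h_3=1$, so that $H=1$ and $\lambda_3\asymp L$. For $l\le d$, the integer $\lambda_l$ equals $1$ if $\beta_l=\beta_2$ and is of order $L$ otherwise.

In this notation, a continuous record gives a mean squared error of order $\eps^2$ when $T\asymp\lambda_3N$. By \cite{AG}, a synchronous regular grid does the same with $n\asymp N/(h_1h_2)$ points.

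\section{Asynchronous observations at times chosen by the sensors}\label{s:main}

\begin{definition}\label{d:design}
A \emph{design} with horizon $T\le\infty$ and budgets $n_1,\dots,n_d$ consists of a random seed $U$, independent of $X$ and with a known law, and of finite times
$$
0\le\tau^l_1\le\dots\le\tau^l_{n_l}\le T,\qquad l=1,\dots,d,
$$
where $\tau_i^l$ is a measurable function of $(U,X^l_{\tau^l_1},\dots,X^l_{\tau^l_{i-1}})$. The design is \emph{passive} if all the times are functions of $U$ alone.
\end{definition}

An estimator is a measurable function of $U$ and of all the readings $X^l_{\tau^l_i}$. The minimax risk is
$$
\mathcal R(T;n_1,\dots,n_d):=\inf_{\text{designs}}\ \inf_{\hat\pi}\ \sup_{(a,b)\in\Sigma}\E\big[|\hat\pi-\pi(0)|^2\big].
$$
We define $\mathcal R^{\rm pas}$ in the same way, with passive designs only. These include all deterministic grids, synchronous or not.

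\subsection{Construction of the estimator}\label{s:constr}

We first estimate $\pi(g)$ for a product function $g(y)=\prod_lg_l(y_l)$. Let $r_1\le\dots\le r_d\le1$ be scales of the form $r_l=2^{-J_l}$ with $J_l$ an integer, and put $r_3=1$ if $d=2$. We assume that $g_l\in\mathcal C^2$ and
\begin{equation}\label{eq:g}
\operatorname{supp}g_l\subset[-r_l,r_l],\qquad |g_l^{(i)}|\le c\,r_l^{-1-i},\quad i=0,1,2 .
\end{equation}
Set $J=J_1$, $\delta=4^{-J}=r_1^2$ and $\Lambda_l=J-J_l+1$. We use the time interval $[0,S)$, where $S$ is a positive integer. For $0\le j\le J$, the \emph{cells} of generation $j$ are the intervals $[k4^{-j},(k+1)4^{-j})\subset[0,S)$. The one containing $t$ is denoted by $I_j(t)$, and its left endpoint by $[t]_j$.

For sensor $l$ we define non-decreasing weights by $w^l_0(t)=1$ and
\begin{align}
w^l_{j+1}(t)&=\max\Big\{w^l_j(t),\ \Big(\frac{2^jX^l_{[t]_j}}{J_l-j}\Big)^2\Big\},&&0\le j<J_l,\label{eq:w1}\\
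w^l_j(t)&=w^l_{J_l}(t)\,\max\big\{1,\ 4^{j-J_l}/\Lambda_l\big\},&&J_l\le j\le J.\label{eq:w2}
\end{align}
The sampling rule is as follows. All cells of generation $0$ are \emph{active}. The sensor reads $X^l$ at the left endpoint of every active cell. An active cell $I=I_j(t)$ with $j<J$ is split if
$$
U^l_I\le w^l_j(t)/w^l_{j+1}(t),
$$
and its four subcells of generation $j+1$ then become active. The variables $U_I^l$ are uniform on $[0,1]$ and independent over $I$ and $l$, and they form the seed.

The splitting probability depends only on the readings of sensor $l$ at the left endpoints of $I$ and of its ancestors. The rule can therefore be run forward in time and without communication. By \eqref{eq:w1} the sensor tends to skip the periods in which $X^l$ is far from $0$, while \eqref{eq:w2} produces the rare bursts of readings closer than $r_l^2$. In the \emph{passive variant} we replace \eqref{eq:w1} by $w^l_{j+1}=1$.

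Let $\xi^l_j(t)=w_j^l(t)\,\1\{I_j(t)\text{ is active for sensor }l\}$. For $t\in\delta\mathbb Z\cap[0,S)$, sensor $l$ can compute
\begin{equation}\label{eq:ghat}
\hat g_l(t):=\xi^l_{J_l}(t)\,g_l\big(X^l_{[t]_{J_l}}\big)+\sum_{j=J_l+1}^J\xi^l_j(t)\Big(g_l\big(X^l_{[t]_j}\big)-g_l\big(X^l_{[t]_{j-1}}\big)\Big).
\end{equation}
We set
$$
\hat g(t):=\prod_{l=1}^d\hat g_l(t),\qquad \hat m_S(g):=\frac\delta S\sum_{t\in\delta\mathbb Z\cap[0,S)}\hat g(t).
$$

\begin{proposition}\label{p:var}
Uniformly over $\Sigma$, the following hold.
\begin{enumerate}
\item $\E[\hat m_S(g)]=\pi(g)$. The expected number of readings of sensor $l$ is at most $cS\Lambda_l^2/r_l$.
\item If $r_1=r_2$, then
$$\Var(\hat m_S(g))\le\frac cS\,\frac{1+\log(r_3/r_2)}{\prod_{l\ge3}r_l}.$$
\item If $\int y^ig_1(y)\,dy=0$ for $i=0,1,2$, then
$$\Var(\hat m_S(g))\le\frac cS\,\frac{r_1}{r_2\prod_{l\ge3}r_l}.$$
\end{enumerate}
The same is true for the passive variant, with $cS\Lambda_l^2/r_l^2$ in the first point.
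\end{proposition}

The first point holds however large the offsets between the sensors are. When $r_1=r_2$ the first two components play symmetric roles, so the third point also applies if the vanishing moments belong to $g_2$.

We now estimate $\pi(0)$. Let $K$ be a smooth function supported in $[-\frac12,\frac12]$, with integral one and vanishing moments of orders $1,\dots,\lceil\beta_d\rceil$. Put $K_r=r^{-1}K(\cdot/r)$ and $D_r=K_r-K_{2r}$. The moments of $D_r$ of orders $0,1,2$ vanish. Let $k_0=\lfloor\log_2\lambda_3\rfloor$ and $\bar r=2^{k_0}h_2$, so that $\lambda_3h_2/2\le\bar r\le h_3$. We have
\begin{equation}\label{eq:tele}
K_{h_1}\otimes K_{h_2}=K_{\bar r}\otimes K_{\bar r}
+\sum_{0\le k<k_0}\big(D_r\otimes K_r+K_{2r}\otimes D_r\big)\Big|_{r=2^kh_2}
+\sum_{1\le k<\lambda_1}D_{2^{-k}h_2}\otimes K_{h_2}.
\end{equation}
Multiplying by $\bigotimes_{l=3}^dK_{h_l}$, we write the kernel $\mathbb K_h=\bigotimes_{l=1}^dK_{h_l}$ as a sum of at most $cL$ product functions. Each satisfies \eqref{eq:g}, with $r_l=h_l$ for $l\ge3$. We estimate each of them in a separate \emph{stage}, with the following parameters.
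\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\hline
stage&first two factors&$(r_1,r_2)$&length $S$\\
\hline
coarse&$K_{\bar r}\otimes K_{\bar r}$&$(\bar r,\bar r)$&$\lceil\lambda_3N\rceil$\\
middle, $r=2^kh_2$&$D_r\otimes K_r$ or $K_{2r}\otimes D_r$&$(r,r)$&$\lceil(k+1)^2N\rceil$\\
fine, $r=2^{-k}h_2$&$D_r\otimes K_{h_2}$&$(r,h_2)$&$\lceil2^{-k}(k^2\wedge\lambda_1)N\rceil$\\
\hline
\end{tabular}
\end{center}
The stages are run one after the other, with independent seeds and a pause of one time unit between two of them. Let $\hat m$ be the sum of their estimates. The estimator $\hat\pi_\eps$ is the projection of $\hat m$ on $[0,\mathcal L_1]$. If the rule asks some sensor to exceed its budget, that sensor stops and we set $\hat\pi_\eps=0$.

\subsection{Main results}

We begin with equal budgets. The rate $\chi_n$ is defined in \eqref{eq:intro}.

\begin{theorem}[Minimax rate]\label{t:rate}
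Suppose that $d\ge2$, $\beta_1\ge2$ and that A3 holds. There is $c>0$ such that, for all $n\ge2$ and $T\in[2,\infty]$,
$$
c^{-1}(\psi_T+\chi_n)\le\mathcal R(T;n,\dots,n)\le c\,(\psi_T+\chi_n).
$$
\end{theorem}

For example, if $d=2$, $\beta=(2,2)$ and $T$ is large, the rate is $n^{-4/5}$, whereas $n$ iid copies of the whole vector give $n^{-2/3}$. The theorem also shows that the continuous rate is attainable exactly when $T/n\lesssim h_2\lambda_3/\lambda_1^2$, these quantities being computed for $\eps^2\asymp\psi_T$.

Theorem \ref{t:rate} follows from a statement about each sensor separately. With the notation \eqref{eq:notation}, let
\begin{equation}\label{eq:budgets}
\underline n_1=\overline n_1:=\frac{\lambda_1^2N}{h_2},\qquad\qquad
\underline n_l:=\frac{N}{\lambda_lh_l},\quad\overline n_l:=\frac{\lambda_l^3N}{h_l}\quad\text{for }2\le l\le d.
\end{equation}
We call an index $l$ \emph{admissible} if $3/\beta_2\le1+1/\beta_l$. Every $l$ with $\beta_l\le\beta_2$ is admissible, and all indices are admissible if $\beta_2\ge3$.

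\begin{theorem}[Individual budgets]\label{t:budget}
Suppose that $d\ge2$ and $\beta_1\ge2$. There is $c>0$ such that the following hold for all $\eps\in(0,\frac12]$.
\begin{enumerate}
\item If $T\ge c\lambda_3N$ and $n_l\ge c\,\overline n_l$ for every $l$, then $\sup_{\Sigma}\E[|\hat\pi_\eps-\pi(0)|^2]\le c\,\eps^2$.
\item Assume A3. If $T\le\lambda_3N$, or if $n_l\le\underline n_l$ for some admissible $l$, then $\mathcal R(T;n_1,\dots,n_d)\ge\eps^2/c$. In the second case the bound remains true if $T=\infty$ and the estimator is also given the whole trajectories of the components other than $X^l$.
\end{enumerate}
\end{theorem}

A shortage of readings of one component thus cannot be compensated by a longer horizon, nor by more readings of the others. The necessary and the sufficient conditions agree up to constants for the horizon and for every $l$ with $\beta_l\le\beta_2$. This covers all components when $d=2$ or $\beta_2=\dots=\beta_d$. For a component with $\beta_l>\beta_2$ they differ by a factor of order $L^4$, and we do not know the exact power of the logarithm. This gap does not affect Theorem \ref{t:rate}.

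The last theorem measures what the sensors gain by using their own past.

\begin{theorem}[Passive designs]\label{t:passive}
Theorem \ref{t:budget} holds for the passive variant of $\hat\pi_\eps$ and for $\mathcal R^{\rm pas}$, once \eqref{eq:budgets} is replaced by
$$
\underline n_l^{\rm pas}:=\frac{L^{-2}N}{h_l\,(h_l\vee h_2)},\qquad
\overline n_l^{\rm pas}:=\frac{L^{3}N}{h_l\,(h_l\vee h_2)},\qquad1\le l\le d.
$$
In particular, under A3, $\mathcal R^{\rm pas}(\infty;n,\dots,n)\ge c^{-1}(n\log^2n)^{-2\bar\beta/(2\bar\beta+d)}$ for all $n\ge2$.
\end{theorem}

Up to logarithms, the use of its own past multiplies the budget needed by sensor $l$ by $h_l$. Theorem \ref{t:passive} also bears on the discussion after Proposition 6 of \cite{AG}. There the first two components are observed continuously. The variance bound permits a step $(\prod_{l\ge3}h_l)^{2/(d-2)}$ for the others, but the bias bound requires a step $\eps^2$. With a randomised schedule the second requirement disappears. Component $l\ge3$ can be read with mean step $h_l^2$ up to logarithms, and the geometric mean of these steps is the threshold that \cite{AG} found for the variance.

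Our designs depend on the point $x$ and on the regularities $\beta$. We do not consider adaptation to an unknown $\beta$.

\section{Proof of the main results, upper bounds}\label{s:upper}

\subsection{Proof of Proposition \ref{p:var}}

\begin{proof}
In the first three steps we fix a sensor $l$ and write $Z=X^l$, $r=r_l$, $\Lambda=\Lambda_l$, $w_j=w_j^l$ and $\xi_j=\xi_j^l$.

\medskip\noindent
\emph{Step 1: mean and number of readings.} We have
\begin{equation}\label{eq:xi}
\xi_j(t)=\prod_{k<j}\frac{w_{k+1}(t)}{w_k(t)}\,\1\Big\{U^l_{I_k(t)}\le\frac{w_k(t)}{w_{k+1}(t)}\Big\}.
\end{equation}
The $k$-th factor depends on $t$ only through the cell $I_k(t)$. Given $X$, the factors attached to distinct cells are independent, with mean $1$ and second moment $w_{k+1}/w_k$. Since $[t]_J=t$ on the grid, the conditional mean of \eqref{eq:ghat} telescopes to $g_l(Z_t)$. The sensors are independent given $X$, so $\E[\hat g(t)\mid X]=g(X_t)$ and $\hat m_S(g)$ is unbiased.

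Given $X$, the cell $I_j(t)$ is active with probability $1/w_j(t)$. The density of $Z_0$ is bounded, so for $j<J_l$ the expected number of active cells of generation $j+1$ is at most
$$
4^{j+1}S\;\E\Big[1\wedge\frac{(J_l-j)^2}{4^jZ_0^2}\Big]\le cS\,2^j(J_l-j).
$$
The generations $0,\dots,J_l$ therefore contribute at most $cS/r$ in total. In the passive variant they contribute at most $2S/r^2$. By \eqref{eq:w2}, each of the $\Lambda-1$ later generations contributes at most $\Lambda$ times as much as generation $J_l$. This proves the first point.

\medskip\noindent
\emph{Step 2: conditional second moments.} Let $s\le t$ be grid points and $u=t-s$. Let $q$ be the number of $k\in\{0,\dots,J-1\}$ such that $[s]_k=[t]_k$. These are the values $k<q$. By \eqref{eq:xi},
$$\E[\xi_i(s)\xi_j(t)\mid X]=w_{i\wedge j\wedge q},$$
where from now on all weights are evaluated at $s$. For $i,j\ge J_l$ we write
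$$
w_{i\wedge j\wedge q}=w_{q\wedge J_l}+\sum_{k=J_l}^{q-1}(w_{k+1}-w_k)\1_{i>k}\1_{j>k}
$$
and sum the increments in \eqref{eq:ghat}. This gives $\E[\hat g_l(s)\hat g_l(t)\mid X]=\varphi_l(Z_t)$, with
\begin{equation}\label{eq:phi}
\varphi_l(y):=w_{q\wedge J_l}\,g_l(Z_s)\,g_l(y)+\sum_{k=J_l}^{q-1}(w_{k+1}-w_k)\big(g_l(Z_s)-g_l(Z_{[s]_k})\big)\big(g_l(y)-g_l(Z_{[s]_k})\big).
\end{equation}
The random function $\varphi_l$ is determined by the path up to time $s$. With $\varphi=\bigotimes_l\varphi_l$, the Markov property yields
\begin{equation}\label{eq:second}
\E[\hat g(s)\hat g(t)]=\E[P_u\varphi(X_s)].
\end{equation}
For $l=1$ the sum in \eqref{eq:phi} is empty, because $J_1=J$. Hence $\varphi_1$ is a multiple of $g_1$ and inherits its vanishing moments.

\medskip\noindent
\emph{Step 3: the size of $\varphi_l$.} For $u>0$ and $z\in\R$, define the envelope
$$
e_l^{u,z}(y):=\begin{cases}r_l^{-1}\1_{|y|\le r_l}&\text{if }u\ge r_l^2,\\ r_l^{-1}\big(1+|y-z|/\sqrt u\big)&\text{if }u<r_l^2.\end{cases}
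$$
Let $\|f\|_{l,u,z}$ be the smallest $A$ such that $|f^{(i)}|\le A\,(r_l\wedge\sqrt u)^{-i}e_l^{u,z}$ for $i=0,1,2$. By \eqref{eq:g}, $\|g_l\|_{l,u,z}\le c$.

Put $\zeta_k=1+2^k|X_s-X_{[s]_k}|$. Suppose that $u>0$ and $J_l\le k<q$, so that $\sqrt u<2^{-k}\le r$. From \eqref{eq:w2} and \eqref{eq:g} we get
\begin{gather*}
w_{k+1}-w_k\le\frac{4^{k+1}r^2}{\Lambda}\,w_{J_l},\qquad
|g_l(Z_s)-g_l(Z_{[s]_k})|\le\frac{c\,\zeta_k}{2^kr^2}\,\1_{|Z_s|\le r\zeta_k},\\
\|g_l-g_l(Z_{[s]_k})\|_{l,u,Z_s}\le\frac{c\,\zeta_k}{2^kr}.
\end{gather*}
The indicator appears because the difference vanishes unless $Z_s$ or $Z_{[s]_k}$ lies in $[-r,r]$. For the last bound we used $|g_l(y)-g_l(Z_{[s]_k})|\le cr^{-2}(|y-Z_s|+2^{-k}\zeta_k)$, and $(\sqrt u/r)^i\le2^{-k}/r$ for $i=1,2$. As $\zeta_k\ge1$, it follows that
\begin{equation}\label{eq:norm}
\|\varphi_l\|_{l,u,Z_s}\le\frac{c\,w_{J_l}}{r\Lambda}\sum_{k=J_l}^J\zeta_k^2\,\1_{|Z_s|\le r\zeta_k}.
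\end{equation}
For $u=0$, the first two bounds show that $r\varphi_l(Z_s)$ is at most the right side of \eqref{eq:norm}.

The indicator in \eqref{eq:norm} is at most $16\zeta_k^4(1+|Z_s|/r)^{-4}$. To bound $w_{J_l}$, we note that $2^k|Z_{[s]_k}|\le(1+|Z_s|/r)\zeta_k$ for $k<J_l$. In both variants the right side of \eqref{eq:norm} is thus at most $c\,\Xi_l$, where
$$
\Xi_l:=\omega_l(X^l_s)\Big(1+\sum_{k<J_l}\frac{\zeta_k^2}{(J_l-k)^2}\Big)\frac1{\Lambda_l}\sum_{k=J_l}^J\zeta_k^6,
\qquad\omega_l(y):=\frac1{r_l(1+|y|/r_l)^2}.
$$
We claim that
\begin{equation}\label{eq:Xi}
\E\Big[\prod_{l=1}^d\Xi_l\Big]\le c.
\end{equation}
On expanding, the product equals $\prod_l\omega_l(X_s^l)$ times a combination of monomials in the $\zeta_k$, whose coefficients are positive and have a bounded sum. Each monomial has degree at most $8d$ and involves at most $2d$ indices. It is therefore at most the sum of $\zeta_k^{8d}$ over these indices. Finally $\E[\zeta_k^{8d}\prod_l\omega_l(X_s^l)]\le c$, by \eqref{eq:gauss}, because $\pi$ is bounded, $s-[s]_k\le4^{-k}$ and $\int\omega_l=2$. This proves \eqref{eq:Xi}.

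\medskip\noindent
\emph{Step 4: summation.} We use the following lemma, proved in the appendix.

\begin{lemma}\label{l:cancel}
Let $r_1^2\le u\le1$ and $y\in\R^d$. Let $f=\bigotimes_lf_l$, with $f_l\in\mathcal C_b^2$ and $\|f_l\|_{l,u,y_l}\le1$. Then
$$
|P_uf(y)|\le c\,\Theta_0(u),\qquad\Theta_0(u):=\prod_{l=1}^d\frac1{r_l\vee\sqrt u}.
$$
If moreover the moments of $f_1$ of orders $0,1,2$ vanish, then
$$
|P_uf(y)|\le c\,\Theta_1(u),\qquad\Theta_1(u):=\frac{r_1}{r_2\prod_{l\ge3}r_l}\big(r_1u^{-3/2}+u^{-1/2}\big).
$$
\end{lemma}

Take $\Theta=\Theta_0$ for the second point of the proposition and $\Theta=\Theta_1$ for the third. Since $\hat g(s)$ and $\hat g(t)$ have the same mean, their covariance is at most $\E[\hat g(s)\hat g(t)]$. By \eqref{eq:second}, Step 3 and the lemma, it is at most $c/\prod_lr_l$ for $u=0$, and at most $c\,\Theta(u)$ for $\delta\le u\le1$. For $u>1$ we have $q=0$, and \eqref{eq:erg} gives
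\begin{equation}\label{eq:far}
|\Cov(\hat g(s),\hat g(t))|=|\Cov(g(X_s),g(X_t))|\le c\,e^{-u/c}\,\pi(|g|V)\,\|P_1g\|_\infty\le c\,e^{-u/c}\,\Theta(1).
\end{equation}
As $\Theta$ is non-increasing, we obtain
$$
\Var(\hat m_S(g))\le\frac cS\Big(\frac{r_1}{r_2\prod_{l\ge3}r_l}+\delta\sum_{i=1}^{1/\delta}\Theta(i\delta)\Big).
$$
Since $\delta=r_1^2$, the third point follows. For the second, $\Theta_0(u)\prod_{l\ge3}r_l$ is at most $1/u$ for $r_2^2\le u\le r_3^2$, and at most $r_3u^{-3/2}$ for $r_3^2<u\le1$. Summing these bounds ends the proof.
\end{proof}

\subsection{Proof of the first point of Theorems \ref{t:budget} and \ref{t:passive}}

\begin{proof}
We first let the sensors run without a limit on their readings.

\medskip\noindent
\emph{Risk.} By \eqref{eq:tele} and Proposition \ref{p:var}, $\E[\hat m]=\pi(\mathbb K_h)$. Taylor's formula, applied in one variable at a time, gives $|\pi(\mathbb K_h)-\pi(0)|\le c\sum_lh_l^{\beta_l}\le c\eps$. By Proposition \ref{p:var}, the variances of the coarse, middle and fine stages are at most
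$$
c\,\eps^2,\qquad\frac{c\,\eps^2}{(k+1)^2},\qquad c\,\eps^2\Big(\frac1{k^2}+\frac1{\lambda_1}\Big),
$$
respectively. There are fewer than $\lambda_1$ fine stages, so these variances sum to at most $c\eps^2$.

Two grid points $s<t$ in different stages are at distance at least $1$. As in \eqref{eq:far}, the corresponding terms have covariance at most $ce^{-(t-s)/c}$. The estimates from two stages of lengths $S$ and $S'$ thus have covariance at most $c/(SS')$. Since $\beta_1\ge2$, we have $h_1\ge\sqrt\eps/2$, and every length is at least $h_1N\ge\eps^{-3/2}/2$. The covariances sum to at most $cL^2\eps^3$. Hence $\E[|\hat m-\pi(0)|^2]\le c\eps^2$.

\medskip\noindent
\emph{Duration and expected number of readings.} The total duration is at most $c(\lambda_3+k_0^3+1)N\le c\lambda_3N$. We now add the bounds $cS\Lambda_l^2/r_l$ over the stages. For $l=1,2$, the coarse and middle stages have $\Lambda_l=1$ and cost at most
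$$
c\,\frac{\lambda_3N}{\bar r}+c\sum_{k\ge0}\frac{(k+1)^2N}{2^kh_2}\le\frac{cN}{h_2}.
$$
For $l\ge3$ they have $\Lambda_l\le\lambda_l$ and cost at most $c\lambda_3\lambda_l^2N/h_l\le c\,\overline n_l$. The fine stage $k$ costs sensor $1$ at most $c\lambda_1N/h_2$. It costs a sensor $l\ge2$ at most $c\,2^{-k}k^2(\lambda_l+k)^2N/h_l$. Altogether, sensor $l$ takes on average at most $c\,\overline n_l$ readings. In the passive variant, since $r_l\ge h_l$ in every stage, it takes on average at most $c\,\overline n_l/h_l\le c\,\overline n_l^{\rm pas}$.

\medskip\noindent
\emph{Probability of exceeding the budget.} Let $\nu_i$ be the number of readings of sensor $l$ in $[i,i+1)$. It depends only on the path and on the seed variables in this interval, and $\nu_i\le2h_1^{-2}\le8/\eps$. The number of intervals is at most polynomial in $1/\eps$.

Split the indices into residue classes modulo $m=1+\lceil c_0L\rceil$. If $c_0$ is large, $\beta$-mixing implies that in each class the joint law of the $\nu_i$ is within total variation $c\eps^3$ of the product of its marginals. This is the usual blocking inequality, see \cite{Yu}. For independent variables with values in $[0,M]$, the bound $\E[e^{\nu/M}]\le e^{2\E[\nu]/M}$ gives
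$$\PP\Big(\sum\nu_i>2\sum\E[\nu_i]+3ML\Big)\le\eps^3.$$
Outside an event of probability $cm\eps^3\le c\eps^2$, the number of readings is therefore at most twice its mean plus $cL^2/\eps$. The last term is at most $cN$, hence at most a constant times $\overline n_l$ and $\overline n_l^{\rm pas}$.

If the constant in the theorem is large enough, no budget is exceeded outside an event of probability $c\eps^2$. On this exceptional event the error is at most $\mathcal L_1$. Elsewhere $|\hat\pi_\eps-\pi(0)|\le|\hat m-\pi(0)|$, which concludes the proof.
\end{proof}

\section{Proof of the main results, lower bounds}\label{s:lower}

We write $\KL$ for the Kullback--Leibler divergence and $\Hel^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Recall that $\Hel^2(P,Q)$ is at most $\KL(P\,|\,Q)$ and at most $\int|dP-dQ|$. In this section $\kappa\in(0,1)$ is a small constant chosen last, and the constants $c$ do not depend on it.

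\subsection{The reference model}\label{s:ref}

Let $\sigma=a_{\min}$ and choose $\mu$ with $\tilde C<\mu<b_0/\sqrt d$. All our hypotheses have $a=\sigma\mathbb I$. The reference drift is
$$
b^0(y)=(b_*(y_1),\dots,b_*(y_d)),\qquad b_*(z)=-\mu\tanh(z/R).
$$
Under the corresponding law $\PP_0$ the components are independent. The invariant density is $\pi_0=\pi_*^{\otimes d}$, with $\pi_*(z)\propto\cosh(z/R)^{-2\mu R/\sigma^2}$. As $R\to\infty$, the functions $b_*'$, $\pi_*$ and each derivative of $\pi_*$ tend to zero uniformly. We fix $R$ such that $|b_*'|\le b_1/2$ and $\pi_0\in\mathcal H_d(\beta,\mathcal L/2)$.

Recall that the origin has been moved to $x$. Since $\langle x+y,b^0(y)\rangle\le-\mu|x+y|+c$, condition A2 holds for $\tilde\rho\ge\tilde\rho_0$, with some $\tilde\rho_0>|x|+\sqrt d$. This is the number in A3. The model then stays in $\Sigma$ under any change of drift that is supported in $[-1,1]^d$, is small enough in $\mathcal C^1$, and changes the invariant density by an element of $\mathcal H_d(\beta,\mathcal L/2)$.

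We shall use the following consequence of scaling. Let $f$ be a fixed smooth function with compact support and let $h_j\le r_j\le1$ for all $j$. Then
\begin{equation}\label{eq:bump}
y\mapsto\eps f(y_1/r_1,\dots,y_d/r_d)\quad\text{belongs to }\mathcal H_d(\beta,c\mathcal L).
\end{equation}

\subsection{Proof of the second point of Theorems \ref{t:budget} and \ref{t:passive}: the horizon}

This is the lower bound of \cite{AGcont} for a continuous record. We include a short proof because the class in \cite{AGcont} allows unbounded drifts.

\begin{proof}
Let $\vartheta$ be smooth, with $\1_{[-1/2,1/2]}\le\vartheta\le\1_{[-1,1]}$, and set
$$
\phi(y)=\frac{\kappa\eps}{\lambda_3}\sum_{k=0}^{\lambda_3-1}\vartheta\Big(\frac{y_1}{2^kh_2}\Big)\vartheta\Big(\frac{y_2}{2^kh_2}\Big)\prod_{j=3}^d\vartheta\Big(\frac{y_j}{h_j}\Big).
$$
The drift $b^0+\frac{\sigma^2}2\nabla\phi$ has invariant density $\pi_1=\pi_0e^\phi/\pi_0(e^\phi)$. For small $\kappa$ this model belongs to $\Sigma$, by \eqref{eq:bump} and $\eps h_2^{-2}\le c$. We have $\phi(0)=\kappa\eps$ and $\pi_0(e^\phi)\le1+(e^{\kappa\eps}-1)\int_{[-1,1]^d}\pi_0$, so $\pi_1(0)-\pi_0(0)\ge\kappa\eps/c$.

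The gradients in $(y_1,y_2)$ of the terms of $\phi$ have essentially disjoint supports. For $j\ge3$, the triangle inequality gives $\|\partial_j\phi\|_2\le c\kappa\eps\sqrt H/\lambda_3$. Thus $\|\nabla\phi\|_2^2\le c\kappa^2/(\lambda_3N)$. By Girsanov's theorem, the divergence between the laws of the two stationary paths on $[0,T]$ is at most $c\kappa\eps+cT\|\nabla\phi\|_2^2$. This is at most $c\kappa$ if $T\le\lambda_3N$. The two-point method \cite[Chapter 2]{Tsy} gives the result.
\end{proof}

\subsection{Proof of the second point of Theorems \ref{t:budget} and \ref{t:passive}: the budgets}

Fix an admissible $l$. We write $Z=X^l$ and denote by $Y$ the vector of the other components.

\paragraph{The alternative.} Let $\Psi$ be smooth and supported in $[-1,1]^d$, with $\partial_l\Psi(0)=1$. For a finite set $\mathcal S$ of scale vectors $r=(r_1,\dots,r_d)$, put
$$
\eta=\frac{\kappa\eps}{|\mathcal S|},\qquad\Phi_r(y)=\eta\,r_l\,\Psi\Big(\frac{y_1}{r_1},\dots,\frac{y_d}{r_d}\Big),\qquad\Phi=\sum_{r\in\mathcal S}\Phi_r,\qquad\pi_1=\pi_0+\partial_l\Phi.
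$$
We always take $r_j=h_j$ for $j\ge2$. The values of $r_1$ are as follows.
\begin{itemize}
\item[(a)] For $l=1$ in Theorem \ref{t:budget}, $r_1$ runs over $2^{-k}h_2$, $0\le k<\lambda_1$.
\item[(b)] For $l\ge2$ in both theorems, $r_1=h_2$.
\item[(c)] For $l=1$ in Theorem \ref{t:passive}, $r_1=h_1$.
\end{itemize}
In every case $\pi_1(0)-\pi_0(0)=\kappa\eps$. For small $\kappa$, $\pi_1$ is a probability density, it is bounded below on $[-1,1]^d$, and it belongs to $\mathcal H_d(\beta,\mathcal L)$ by \eqref{eq:bump}. We add to the $l$-th component of $b^0$, and to no other, the function $v=\sum_rv_r$, where
$$
v_r:=\frac1{\pi_1}\Big(\frac{\sigma^2}2\sum_j\partial_j^2\Phi_r-b_*(y_l)\,\partial_l\Phi_r-\sum_{j\ne l}\partial_j\big(b_*(y_j)\Phi_r\big)\Big).
$$
If $\mathcal A_0$ is the reference generator, then $\mathcal A_0^*\pi_1=\mathcal A_0^*\partial_l\Phi=\partial_l(v\pi_1)$. So $\pi_1$ solves the stationary Fokker--Planck equation of the new model, and it is its invariant density \cite[Theorem 4.9.17]{EK}.

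The derivatives of $\Phi$ up to order three are bounded by $c\kappa\eps\max_{\mathcal S}(r_l/r_1^3)$. This is at most $c\kappa$, because $\beta_1\ge2$ in cases (a) and (c), and because $l$ is admissible in case (b). Hence $\|v\|_{\mathcal C^1}\le c\kappa$ and the new model belongs to $\Sigma$. We denote its stationary law by $\PP_1$. Until the end of the section, $P_t$ and $\mathcal A$ refer to this model.

\paragraph{The information in one reading.} The process $Y$ solves the same autonomous equation in the two models. It also has the same initial law, since $\int\partial_l\Phi\,dy_l=0$. Given the whole path of $Y$, the process $Z$ is under $\PP_1$ a scalar diffusion with drift $b_*(Z_t)+v(Z_t,Y_t)$, driven by the Brownian motion $W^l$. Let $Q^Y_t(z,\cdot)$ be its law at time $t$ when it starts from $z$. Let $Q_t(z,\cdot)$ be the transition kernel for the drift $b_*$. Define
$$
\mathfrak h(z,t):=\E\big[\Hel^2\big(Q^Y_t(z,\cdot),Q_t(z,\cdot)\big)\big],
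$$
where the expectation is over the stationary process $Y$. Finally, set
$$
\mathcal E_r:=\eta^2\,\frac{r_l^2}{r_1^2}\prod_{j=1}^dr_j,\qquad
\mathcal E:=\Big(\sum_{r\in\mathcal S}\sqrt{\mathcal E_r}\Big)^2,\qquad
\mathcal I:=\sup_{t>0}\bigg(\sum_{r\in\mathcal S}\sqrt{\mathcal E_r\,\frac{\log(1+t/r_1^2)}{r_l+\sqrt t}}\bigg)^2 .
$$

\begin{proposition}\label{p:info}
For all $t\ge0$,
$$
\sup_z\mathfrak h(z,t)\le c\big(\mathcal I+L^2\mathcal E+\kappa\eps^{d+4}\big),\qquad
\int\mathfrak h(z,t)\,\pi_*(z)\,dz\le c\big(L^2\mathcal E+\kappa\eps^{d+4}\big).
$$
\end{proposition}

\begin{proof}
We write $\E_\nu$ and $\PP_\nu$ for the new model started from a law $\nu$ on $\R^d$, and put
$$\mathcal K_t(\nu):=\E_\nu\big[\KL\big(Q_t^Y(Z_0,\cdot)\,|\,Q_t(Z_0,\cdot)\big)\big].$$
Let $\nu_z$ be the law under which $Z_0=z$ and $Y_0$ is stationary.

\medskip\noindent
\emph{Step 1: a coupling for $0<t\le2$.} We use a coupling by change of measure, in the manner of \cite{ATW}. For $s<t$, let
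$$
u_s=\int_0^s\frac{v(X_{s'})}{t-s'}\,ds',\qquad\bar Z_s=Z_s-(t-s)u_s .
$$
Then $\bar Z_0=Z_0$ and, since $v$ is bounded, $\bar Z$ extends continuously with $\bar Z_t=Z_t$. Moreover
$$
d\bar Z_s=b_*(\bar Z_s)\,ds+\sigma\big(dW^l_s+\tilde u_s\,ds\big),\qquad
\tilde u_s=\frac{u_s+b_*(Z_s)-b_*(\bar Z_s)}{\sigma},\qquad|\tilde u_s|\le c|u_s| .
$$
For an adapted process $\tilde u$, the law of $W^l+\int_0^\cdot\tilde u_sds$ has divergence at most $\frac12\E\int\tilde u_s^2ds$ from the Wiener measure \cite[Proposition 1]{Leh}. We apply this conditionally on $Y$ and $Z_0$, and then take the image under the solution map of the equation with drift $b_*$. We obtain
$$\mathcal K_t(\nu)\le c\,\E_\nu\int_0^tu_s^2\,ds.$$
Write $u=\sum_ru^r$ according to $v=\sum_rv_r$. By Minkowski's inequality, $\mathcal K_t(\nu)\le c(\sum_r\sqrt{A_r})^2$, where, by Fubini's theorem and the Markov property,
\begin{equation}\label{eq:Ar}
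A_r:=\E_\nu\int_0^t(u^r_s)^2\,ds=2\int_0^t\E_\nu\Big[v_r(X_s)\,\frac1{t-s}\int_0^{t-s}P_{s'}v_r(X_s)\,ds'\Big]ds .
\end{equation}

\medskip\noindent
\emph{Step 2: a bound on $A_r$.} Let $B_r=\prod_j[-r_j,r_j]$ and $\alpha=\eta r_l$. We have $|v_r|\le c\alpha r_1^{-2}\1_{B_r}$. The function $1/\pi_1$ is bounded in $\mathcal C^2([-1,1]^d)$, and $v_r$ and $\mathcal A(\Phi_r/\pi_1)$ contain the same second derivatives of $\Phi_r$. Therefore
$$
|v_r-\mathcal A(\Phi_r/\pi_1)|\le c\,\alpha r_1^{-1}\1_{B_r}.
$$
By \eqref{eq:gauss}, $P_s\1_{B_r}\le cr_1/\sqrt s$. Dynkin's formula then gives $|\int_0^\tau P_sv_r\,ds|\le c\alpha$ for $\tau\le2$. The same integral is also at most $c\alpha\tau/r_1^2$. Inserting both bounds in \eqref{eq:Ar}, we get
$$
A_r\le\frac{c\,\alpha^2}{r_1^2}\int_0^t\frac{\PP_\nu(X_s\in B_r)}{r_1^2+t-s}\,ds .
$$
If $\nu$ has a density bounded by $c$, then \eqref{eq:gauss} gives $\PP_\nu(X_s\in B_r)\le c\prod_jr_j$, so $A_r\le cL\mathcal E_r$. If $\nu=\nu_z$, it gives $\PP_\nu(X_s\in B_r)\le c(r_l+\sqrt s)^{-1}\prod_jr_j$. Splitting the integral at $t/2$ shows that
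$$
\int_0^t\frac{ds}{(r_l+\sqrt s)(r_1^2+t-s)}\le c\,\frac{\log(1+t/r_1^2)}{r_l+\sqrt t}.
$$
We have proved that, for $t\le2$,
\begin{equation}\label{eq:short}
\mathcal K_t(\nu_z)\le c\,\mathcal I,\qquad\mathcal K_t(\nu)\le cL\mathcal E\quad\text{if $\nu$ has a density bounded by $c$}.
\end{equation}

\medskip\noindent
\emph{Step 3: long waiting times.} The initial law is $\nu_z$ for the first inequality of the proposition and $\pi_0$ for the second. Let $m=\lceil c_0L\rceil$, with $c_0$ large. By \eqref{eq:gauss}, $X_s$ has a density bounded by $c$ for every $s\ge1$.

Suppose that $2<t\le m+2$. We cut $[0,t]$ into a first interval with length in $(1,2]$ and at most $m$ intervals of length one. Given $Y$, the divergence at time $t$ is at most that of the values at all the endpoints of these intervals. The chain rule and \eqref{eq:short} give
$$\mathcal K_t(\nu_z)\le c(\mathcal I+mL\mathcal E),\qquad\mathcal K_t(\pi_0)\le c\,mL\mathcal E.$$

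Suppose now that $t>m+2$. Let $\tilde Q^Y$ be the conditional law of $Z_t$ when the drift $v$ is switched off on $[t-m,t]$. The chain rule over the last $m$ unit intervals gives $\E[\KL(Q_t^Y\,|\,\tilde Q^Y)]\le c\,mL\mathcal E$. For $|f|\le1$, It\^o's formula applied to $s\mapsto Q_{t-s}f(Z_s)$ yields
$$
\tilde Q^Yf(z)-Q_tf(z)=\E\Big[\int_0^{t-m}v(X_s)\,(Q_{t-s}f)'(Z_s)\,ds\,\Big|\,Y,\,Z_0=z\Big].
$$
For $\tau\ge1$ we have $(Q_\tau f)'=\big(Q_1(Q_{\tau-1}f-\pi_*(f))\big)'$. By \eqref{eq:gauss} and \eqref{eq:erg} for the reference model, this is bounded by $ce^{-\tau/c}$ on $[-1,1]$. Since $|v|\le c\kappa$ and $v$ is supported in $[-1,1]^d$,
$$\Hel^2(\tilde Q^Y,Q_t)\le c\kappa e^{-m/c}\le c\kappa\eps^{d+4}$$
for $c_0$ large enough. The triangle inequality for $\Hel$ ends the proof.
\end{proof}

We now evaluate these bounds. In case (a), $\mathcal E_r=\eta^2r_1h_2H=\kappa^2r_1/\underline n_1$, so
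$$
\mathcal E_r\,\frac{\log(1+t/r_1^2)}{r_1+\sqrt t}=\frac{\kappa^2}{\underline n_1}\,\frac{\log(1+\theta^2)}{1+\theta},\qquad\theta=\frac{\sqrt t}{r_1}.
$$
The values of $\theta$ form a geometric sequence of ratio $2$, along which the square roots of the last fraction have a bounded sum. In other words, a single reading is informative about only a bounded number of the $\lambda_1$ scales, and this is the source of the factor $\log^2n$ in \eqref{eq:intro}. We get $\mathcal I\le c\kappa^2/\underline n_1$ and $\mathcal E\le c\kappa^2h_2/\underline n_1$.

In case (b), $\mathcal E=\kappa^2h_l^2/N\le\kappa^2h_l/\underline n_l$ and $\mathcal I\le c\,\mathcal E\lambda_l/h_l=c\kappa^2/\underline n_l$. In case (c), $\mathcal E=\kappa^2h_1h_2/N$. Note that $L^2h_d\le c$, and that $\underline n_l$ and $\underline n_l^{\rm pas}$ are at most $c\eps^{-d-4}$. Proposition \ref{p:info} therefore gives
\begin{align}
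\sup_{z,t}\mathfrak h(z,t)&\le c\kappa/\underline n_l&&\text{in cases (a) and (b)},\label{eq:hseq}\\
\sup_t\int\mathfrak h(z,t)\,\pi_*(z)\,dz&\le c\kappa/\underline n_l^{\rm pas}&&\text{in cases (b) and (c)}.\label{eq:hpas}
\end{align}

\paragraph{Conclusion.} Consider any design, and write $\tau_i=\tau_i^l$ and $\tau_0=0$. Let $\mathcal G_{-1}$ be generated by $U$ and $(Y_t)_{t\ge0}$, and let $\mathcal G_i=\mathcal G_{i-1}\vee\sigma(Z_{\tau_i})$ for $0\le i\le n_l$. Every estimator is $\mathcal G_{n_l}$-measurable, even if it uses the whole path of $Y$.

The laws $\PP_0$ and $\PP_1$ agree on $\mathcal G_{-1}$. The two conditional laws of $Z_{\tau_i}$ given $\mathcal G_{i-1}$ are equivalent. Let $\rho_i$ be their likelihood ratio evaluated at $Z_{\tau_i}$, and $\Hel_i$ their Hellinger distance. The likelihood ratio on $\mathcal G_{n_l}$ is $\prod_i\rho_i$.

We have $\E_0[\Hel_0^2]=\Hel^2(\pi_1,\pi_0)\le c\kappa$. For $i\ge1$, the strong Markov property shows that the two conditional laws are
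$$
Q^{Y_{\tau_{i-1}+\cdot}}_{\tau_i-\tau_{i-1}}(Z_{\tau_{i-1}},\cdot)\qquad\text{and}\qquad Q_{\tau_i-\tau_{i-1}}(Z_{\tau_{i-1}},\cdot).
$$
This is where we use that the sensors do not communicate. The triple $(\tau_{i-1},\tau_i,Z_{\tau_{i-1}})$ is a function of $U$ and $Z$, so under $\PP_0$ it is independent of the stationary process $Y$. Consequently
$$
\E_0[\Hel_i^2]=\E_0\big[\mathfrak h(Z_{\tau_{i-1}},\tau_i-\tau_{i-1})\big].
$$
If $n_l\le\underline n_l$, then \eqref{eq:hseq} gives
\begin{equation}\label{eq:sumH}
\E_0\Big[\sum_{i=0}^{n_l}\Hel_i^2\Big]\le c\kappa .
\end{equation}
For a passive design, $Z_{\tau_{i-1}}$ has law $\pi_*$ given $U$ under $\PP_0$. Then \eqref{eq:hpas} gives \eqref{eq:sumH} as soon as $n_l\le\underline n_l^{\rm pas}$.

We finish with the usual argument for Hellinger processes \cite[Chapter V]{JS}. Put $\varsigma_i=\sqrt{\rho_i}-1$. Then
$$\E_0[\varsigma_i^2\mid\mathcal G_{i-1}]=\Hel_i^2,\qquad\E_0[\varsigma_i\mid\mathcal G_{i-1}]=-\Hel_i^2/2.$$
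By \eqref{eq:sumH} and the orthogonality of martingale increments, $\E_0[\sum\varsigma_i^2+|\sum\varsigma_i|]\le c\sqrt\kappa$. For small $\kappa$, the event $\Omega=\{\sum\varsigma_i^2+|\sum\varsigma_i|\le\frac14\}$ thus has $\PP_0$-probability at least $\frac12$. On $\Omega$ all $|\varsigma_i|$ are at most $\frac12$, and
$$
\log\prod_i\rho_i=2\sum_i\log(1+\varsigma_i)\ge2\sum_i(\varsigma_i-\varsigma_i^2)\ge-\tfrac12 .
$$
For every estimator $\hat\pi$ it follows that
\begin{align*}
\E_0[|\hat\pi-\pi_0(0)|^2]+\E_1[|\hat\pi-\pi_1(0)|^2]
&\ge e^{-1/2}\,\E_0\big[\1_\Omega\big(|\hat\pi-\pi_0(0)|^2+|\hat\pi-\pi_1(0)|^2\big)\big]\\
&\ge\tfrac14e^{-1/2}\kappa^2\eps^2 .
\end{align*}
This proves the second point of both theorems. The last assertion of Theorem \ref{t:passive} follows by taking $l=1$, since $\underline n_1^{\rm pas}\asymp L^{-2}\eps^{-2-d/\bar\beta}$. \qed

\subsection{Proof of Theorem \ref{t:rate}}

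\begin{proof}
For $l\ge2$ we have $\lambda_l^3h_2/h_l\le c$, so $\overline n_l\le c\,\overline n_1$. Moreover
$$
\lambda_3N\asymp\lambda_3\,\eps^{-2-\sum_{l=3}^d1/\beta_l},\qquad
\underline n_1=\overline n_1\asymp\lambda_1^2\,\eps^{-2-(d-1)/\bar\beta_2}.
$$
Here $\lambda_1\asymp L$ if $\beta_1<\beta_2$, and $\lambda_1=1$ otherwise. Likewise $\lambda_3\asymp L$ if $d=2$ or $\beta_2<\beta_3$, and $\lambda_3=1$ otherwise.

Let $A$ be a large constant. For the upper bound, take $\eps^2=A(\psi_T+\chi_n)$. If $\eps\le\frac12$, the hypotheses of the first point of Theorem \ref{t:budget} hold. If $\eps>\frac12$, the estimator $0$ is enough. For the lower bound, the choice $\eps^2=\psi_T/A$ gives $T\le\lambda_3N$ when $T<\infty$, and the choice $\eps^2=\chi_n/A$ gives $n\le\underline n_1$. The index $1$ is admissible, so the second point of Theorem \ref{t:budget} yields $\mathcal R\ge(\psi_T\vee\chi_n)/c$.
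\end{proof}

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{l:standard}}

\begin{proof}
Theorem 1.2 of \cite{MPZ} gives two-sided Gaussian bounds for $p_t(y,z)$, and Gaussian upper bounds for $t^{1/2}\nabla_yp_t$ and $t\nabla_y^2p_t$. For $t\le2$ the constants depend only on those in A1. As $b$ is bounded, the flow appearing in that theorem can be replaced by the identity. Together with the backward equation $\partial_tp_t=\mathcal A_yp_t$, this gives \eqref{eq:gauss}.

Let $\mathcal A^z=\frac12\sum_{i,j}\tilde a_{ij}(z)\partial_{ij}$. Duhamel's formula reads
$$
p_t(y,z)-\mathfrak n_{t\tilde a(z)}(z-y)=\int_0^t\!\!\int p_{t-s}(y,y')\,(\mathcal A-\mathcal A^z)\big[\mathfrak n_{s\tilde a(z)}(z-\cdot)\big](y')\,dy'\,ds .
$$
Since $\tilde a$ is Lipschitz and $b$ is bounded, the second factor is at most $cs^{-1/2}\gamma_s(z-y')$ in absolute value. The integral is then bounded by $c\sqrt t\,\gamma_t(z-y)$. Replacing $\tilde a(z)$ by $\tilde a(y)$ on the left produces an error of the same order. This proves \eqref{eq:param}.

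In the original coordinates, let $V(y)=\exp(\theta\sqrt{1+|y|^2})$. For a small $\theta>0$, A1 and A2 give $\mathcal AV\le-V/c+c$, and hence $\pi(V)\le c$. The lower Gaussian bound gives a minorisation of $P_1$ on every ball, uniformly over $\Sigma$. Harris' theorem, in the quantitative form of \cite{HM}, yields \eqref{eq:erg} with uniform constants.
\end{proof}

\subsection{Proof of Lemma \ref{l:cancel}}

\begin{proof}
Let $e=\bigotimes_le_l^{u,y_l}$. Integrating one variable at a time, we find
\begin{equation}\label{eq:env}
(\gamma_u*e)(y)\le c\,\Theta_0(u).
\end{equation}
Since $|f|\le e$, the first assertion follows from \eqref{eq:gauss}.

For the second, put $\varrho=r_2\wedge\sqrt u\ge r_1$. The function $f_1$ is supported in $[-r_1,r_1]$ and has three vanishing moments. It is therefore the third derivative of a function $\tilde f_1$ supported in the same interval, with $|\tilde f_1^{(i)}|\le cr_1^{2-i}$ for $i\le3$. Set $E=\tilde f_1\otimes f_2\otimes\dots\otimes f_d$ and $F=\partial_1E$. Then $\partial_{11}F=f$ and
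\begin{gather*}
|F|\le cr_1^2e,\qquad|\nabla F|\le cr_1e,\qquad|\nabla^2F|\le ce,\\
|\partial_{ij}E|\le c\,\frac{r_1^2}{\varrho}\,e,\qquad|\partial_{ij}F|\le c\,\frac{r_1}{\varrho}\,e\qquad\text{for }(i,j)\ne(1,1).
\end{gather*}
Let $\theta$ be the mollification at scale $r_1$ of the Lipschitz function $2/\tilde a_{11}$. It satisfies $|\theta-2/\tilde a_{11}|\le cr_1$, $|\nabla\theta|\le c$ and $|\nabla^2\theta|\le c/r_1$. With $G=\theta F$ we obtain
\begin{equation}\label{eq:corr}
\mathcal AG=\sum_{i,j}\frac{\tilde a_{ij}}{\tilde a_{11}}\,\partial_{ij}F+O(r_1e)=f+\partial_1M+O(r_1e),\qquad
M:=\sum_{(i,j)\ne(1,1)}\frac{\tilde a_{ij}}{\tilde a_{11}}\,\partial_{ij}E .
\end{equation}
Moreover $|M|\le cr_1^2e/\varrho$ and $|\partial_1M|\le cr_1e/\varrho$.

We apply $P_u$ to \eqref{eq:corr}. As $G\in\mathcal C^2_b$, \eqref{eq:gauss} and \eqref{eq:env} give
$$
|P_u\mathcal AG(y)|=|\partial_uP_uG(y)|\le c\,\frac{r_1^2}u\,\Theta_0(u).
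$$
The remainder in \eqref{eq:corr} contributes at most $cr_1\Theta_0(u)$. For the term $\partial_1M$ we use \eqref{eq:param} and integrate by parts in the first variable against the Gaussian density. This gives
$$
|P_u\partial_1M(y)|\le c\,\Big(\gamma_u*\Big(\frac{|M|}{\sqrt u}+\sqrt u\,|\partial_1M|\Big)\Big)(y)\le c\,\frac{r_1}\varrho\Big(\frac{r_1}{\sqrt u}+\sqrt u\Big)\Theta_0(u).
$$
Since $\varrho\le\sqrt u$, this last bound dominates the other two. Finally,
$$
\frac{\Theta_0(u)}{\varrho}\le\frac1{\sqrt u\,(r_2\vee\sqrt u)(r_2\wedge\sqrt u)\prod_{l\ge3}r_l}=\frac1{u\,r_2\prod_{l\ge3}r_l},
$$
so $|P_uf(y)|\le c\,\Theta_1(u)$.
\end{proof}

\end{document}
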